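# Learning Noisy Perceptrons by a Second-Order Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen (1997) proved that linear threshold functions subject to random classification noise can be learned in polynomial time, with a single linear threshold function as the hypothesis. Her proof runs the Ellipsoid algorithm on a statistical separation oracle, which in turn relies on outlier removal. We give a short, self-contained proof that needs none of these three components.

Our learner is a second-order perceptron that rescales each example before using it and updates on every example. The analysis consists of one potential inequality and one computation of an expectation. It applies to every distribution on $b$-bit examples contained in an open halfspace, and to every noise level $\Delta<1/2$, known or unknown.

## 1. Introduction

In the *perceptron problem* we receive points labeled by an unknown linear threshold function, and we seek a linear threshold function that predicts the labels. After appending a constant coordinate and multiplying each point by its label, we may assume that the threshold is zero and that all examples are positive. A wrong label then becomes a negated vector.

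Accordingly, let $\chi$ be a distribution on rational vectors in $R^n$, each written with at most $b$ bits, whose support lies in an open halfspace $\{\mathbf x \mid \mathbf h\cdot\mathbf x>0\}$. Let $0\le\Delta<1/2$. A sample $\mathbf z$ of the *noisy distribution* $\tilde\chi$ is obtained by drawing $\mathbf x$ from $\chi$ and negating it, independently, with probability $\Delta$. We give a new proof of the main result of Cohen [7].

**Theorem 1.1** *There is an algorithm that receives $n$, $b$, numbers $\epsilon,\delta\in(0,1)$, and independent samples from $\tilde\chi$, and has the following guarantee. With probability at least $1-\delta$, it halts after a number of bit operations polynomial in $n$, $b$, $\epsilon^{-1}$, $(1-2\Delta)^{-1}$ and $\log\delta^{-1}$, and outputs a vector $\mathbf g$ with*
$$\operatorname{Prob}_{\mathbf x\in\chi}\{\mathbf g\cdot\mathbf x\le0\}<\epsilon .$$
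*If $\Delta$ is given as well, the time bound holds with certainty.*

The difficulty is that examples may lie exponentially close to the separating hyperplane. Bylander's noise-tolerant perceptron [2] needs time polynomial in the inverse of this distance. Blum, Frieze, Kannan, and Vempala [1] achieved polynomial time by means of their outlier removal lemma, with a list of thresholds as the hypothesis. Cohen [7] obtained a single threshold by using that lemma to build a separation oracle for the Ellipsoid algorithm. Later routes to the theorem use the rescaled perceptron of Dunagan and Vempala [11], or the cutting-plane learner of Chen, Koehler, Moitra, and Yau [6]. A much simpler learner, the Perspectron of Chandrasekaran, Kontonis, Stavropoulos, and Tian [5], again needs time polynomial in the inverse distance.

We combine an update like the Perspectron's with the second-order perceptron of Cesa-Bianchi, Conconi, and Gentile [4]. With a suitable rule for the length of each example, the combination is a single loop that depends on the distance only through its logarithm.

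Section 2 presents the algorithm and Section 3 analyzes it. Section 4 supplies the routine steps that complete the proof of Theorem 1.1. Section 5 treats non-uniform noise, Section 6 traces the ingredients to their sources and compares the proofs, and Section 7 lists some limitations.

## 2. Preliminaries and Outline

We multiply each sample by the product of its denominators, which changes the sign of no inner product. Thus the support $X$ of $\chi$ is a finite set of nonzero integer vectors with entries of magnitude at most $2^b$.

We use three textbook facts about a positive definite matrix $A$ and vectors $\mathbf v,\mathbf y$:
$$(A+\mathbf y\mathbf y^\top)^{-1}\preceq A^{-1},\tag{1}$$
$$\det(A+\mathbf y\mathbf y^\top)=(1+\mathbf y^\top A^{-1}\mathbf y)\det A,\tag{2}$$
$$(\mathbf v\cdot\mathbf y)^2\le(\mathbf v^\top A\mathbf v)\,(\mathbf y^\top A^{-1}\mathbf y).\tag{3}$$
We also use Hoeffding's inequality [12]: the mean of $r$ independent, identically distributed $0/1$ variables differs from its expectation by more than $\kappa$ with probability at most $2e^{-2r\kappa^2}$. Finally, Gaussian elimination inverts a nonsingular rational matrix in polynomial time [14].

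### 2.1. Clean and Noisy Error

For a vector $\mathbf g$, let
$$e(\mathbf g)=\operatorname{Prob}_{\mathbf x\in\chi}\{\mathbf g\cdot\mathbf x\le0\},\qquad \tilde e(\mathbf g)=\operatorname{Prob}_{\mathbf z\in\tilde\chi}\{\mathbf g\cdot\mathbf z\le0\}.$$
Ties count as errors, so no general position assumption is needed. We have
$$\tilde e(\mathbf g)\ \ge\ (1-\Delta)e(\mathbf g)+\Delta(1-e(\mathbf g))\ =\ \Delta+(1-2\Delta)e(\mathbf g).\tag{4}$$
It therefore suffices to find a vector whose noisy error is close to $\Delta$.

### 2.2. The Margin

The following estimate is standard. Put $L=n^24^b$ and $\sigma=L^{-n/2}$.

**Proposition 2.1** *There is a unit vector $\mathbf h$ such that $\mathbf h\cdot\mathbf x\ge\sigma\|\mathbf x\|$ for all $\mathbf x\in X$.*

**Proof:** Since $X$ is finite and lies in an open halfspace, the system $\mathbf p\cdot\mathbf x\ge1$ $(\mathbf x\in X)$ is feasible. Let $\mathbf p$ be its shortest solution. It lies in the span of the $\mathbf x$ with $\mathbf p\cdot\mathbf x=1$, since otherwise we could slightly shrink its component orthogonal to that span. Choose a basis of the span among these $\mathbf x$, and let $G$ be its Gram matrix. Then $\|\mathbf p\|^2=\mathbf 1^\top G^{-1}\mathbf 1$.

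Every $\mathbf x\in X$ has $\|\mathbf x\|^2\le L/n$, so the eigenvalues of $G$ are at most $\operatorname{tr}G\le L$. Their product is a positive integer, so each is at least $L^{1-n}$. Hence $\|\mathbf p\|^2\|\mathbf x\|^2\le nL^{n-1}\cdot L/n=\sigma^{-2}$. Take $\mathbf h=\mathbf p/\|\mathbf p\|$. ∎

We fix this $\mathbf h$ for the analysis. The margin $\sigma$ enters only through
$$D=\lceil n\log_2(1+\sigma^{-2})\rceil=O(n^2(b+\log n)).$$

### 2.3. The Algorithm

The algorithm has an accuracy parameter $\kappa$, the reciprocal of an integer, and a parameter $\lambda\le1/2$, a positive multiple of $\kappa$. One should think of $\lambda$ as a slight overestimate of $\Delta$. The number of rounds $T$ and the step size $\tau$ are
$$T=\left(\frac{21D}{\kappa^2}\right)^2,\qquad\tau=\frac{\kappa}{14\sqrt T}.$$
They are chosen so that
$$\frac{3D}{2\tau}=\kappa T\qquad\text{and}\qquad\frac{\tau\sqrt{12T}}{\kappa}<\frac14.\tag{5}$$

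**Run**$(\lambda,\kappa)$. Start with $\mathbf u_0=\mathbf 0$ and $A_0=I$. For $t=1,\dots,T$:

1. Let $\mathbf w_t=A_{t-1}^{-1}\mathbf u_{t-1}$, and draw $\mathbf z_t$ from $\tilde\chi$.
2. Let $\mathbf y_t=s_t\mathbf z_t$, where $s_t>0$ is chosen so that
$$(1-\kappa)\tau\ \le\ |\mathbf w_t\cdot\mathbf y_t|+\mathbf y_t^\top A_{t-1}^{-1}\mathbf y_t\ \le\ \tau.\tag{6}$$
3. Let $c_t=1-\lambda$ if $\mathbf w_t\cdot\mathbf z_t\le0$ (a *mistake*), and $c_t=\lambda$ otherwise. Set
$$\mathbf u_t=\mathbf u_{t-1}+c_t\mathbf y_t,\qquad A_t=A_{t-1}+\mathbf y_t\mathbf y_t^\top.$$

In Step 2 we use a deterministic rule that gives *the same factor $s_t$ for $\mathbf z_t$ and for $-\mathbf z_t$*. On a first reading, take the unique $s_t$ for which the sum in (6) equals $\tau$. The slack in (6) is there so that we can round this number (Section 4.1).

**Theorem 2.2 (Average Error)** *If $\Delta+\kappa\le\lambda\le1/2$, then with probability at least $1/2$,*
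$$\frac1T\sum_{t=1}^T\tilde e(\mathbf w_t)\le\lambda+3\kappa.$$

## 3. Proof of the Average Error Theorem

Let $m_t=1$ if round $t$ is a mistake, and $m_t=0$ otherwise. We name the two terms of (6), and a potential:
$$r_t=|\mathbf w_t\cdot\mathbf y_t|,\qquad\ell_t=\mathbf y_t^\top A_{t-1}^{-1}\mathbf y_t,\qquad Q_t=\mathbf u_t^\top A_t^{-1}\mathbf u_t\ge0.$$

The idea is that $r_t$ and $\ell_t$ share a budget of $\tau$. When the budget goes to $r_t$, a mistake lowers the potential by about $2(1-\lambda)\tau$ or more, and a correct prediction raises it by at most about $2\lambda\tau$. The potential is nonnegative, so such rounds cannot sustain a mistake rate much above $\lambda$. When the budget goes to $\ell_t$, the determinant of $A_t$ grows. But the determinant cannot pass $2^D$ unless $A_t$ has grown in the direction $\mathbf h$, and we show that this is unlikely.

### 3.1. Counting Mistakes

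**Proposition 3.1** *For every sequence of samples, $Q_t\le2\tau t$ for all $t$, and*
$$\sum_{t=1}^Tm_t\ \le\ (\lambda+\kappa)T+\frac{3}{2\tau}\log_2\det A_T.$$

**Proof:** By Step 3, $c_t\,\mathbf w_t\cdot\mathbf y_t=(\lambda-m_t)r_t$. Using (1),
$$Q_t\ \le\ \mathbf u_t^\top A_{t-1}^{-1}\mathbf u_t\ =\ Q_{t-1}+2(\lambda-m_t)r_t+c_t^2\ell_t.\tag{7}$$
Thus $Q_t-Q_{t-1}\le2r_t+\ell_t\le2\tau$, which gives the first claim.

By (6), $\lambda r_t\le\lambda\tau$ and $m_tr_t\ge m_t\tau-\kappa\tau-\ell_t$. Substituting in (7),
$$Q_t-Q_{t-1}\le2\tau(\lambda+\kappa-m_t)+3\ell_t.$$
Summing over $t$ and using $Q_T\ge0=Q_0$, we get
$$\sum_tm_t\le(\lambda+\kappa)T+\frac3{2\tau}\sum_t\ell_t.$$
Finally, $\ell\le\log_2(1+\ell)$ for $0\le\ell\le1$, so (2) gives $\sum_t\ell_t\le\log_2\det A_T$. ∎

### 3.2. Growth in the Target Direction

**Proposition 3.2** *If $\Delta+\kappa\le\lambda\le1/2$, then $\operatorname{Prob}\{\mathbf h^\top A_T\mathbf h\ge2\}<1/4$.*

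**Proof:** Call this probability $p$. Let $a_t=|\mathbf h\cdot\mathbf y_t|$, so that
$$\mathbf h^\top A_t\mathbf h=1+a_1^2+\dots+a_t^2.$$
Let $N$ be the first $t$ at which this quantity is at least $2$, or $N=T$ if there is none. As in the classical perceptron proof, we bound $\mathbf h\cdot\mathbf u_N$ from both sides.

*Upper bound.* For $t\le N$, (3) and (6) give
$$a_t^2\le(\mathbf h^\top A_{t-1}\mathbf h)\,\ell_t\le2\tau.\tag{8}$$
In particular, $\mathbf h^\top A_N\mathbf h\le2+2\tau\le3$. By (3) and Proposition 3.1, we always have
$$\mathbf h\cdot\mathbf u_N\le\sqrt{3Q_N}\le\sqrt{6\tau T}.\tag{9}$$

*Lower bound.* Let $\mathbf x_t$ be the clean example behind $\mathbf z_t$. Condition on the first $t-1$ rounds and on $\mathbf x_t$. This fixes $s_t$ and $a_t$, because the scaling rule ignores the sign of $\mathbf z_t$. Then $\mathbf h\cdot\mathbf y_t$ equals $a_t$ with probability $1-\Delta$ and $-a_t$ with probability $\Delta$. In both cases $\lambda\le c_t\le1-\lambda$. Hence the conditional expectation of $c_t\,\mathbf h\cdot\mathbf y_t$ is at least
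$$(1-\Delta)\lambda a_t-\Delta(1-\lambda)a_t=(\lambda-\Delta)a_t\ge\kappa a_t.\tag{10}$$
The event $t\le N$ is determined by the first $t-1$ rounds. Multiplying by its indicator, taking expectations, and summing over $t\le T$ gives
$$\mathrm E\{\mathbf h\cdot\mathbf u_N\}\ \ge\ \kappa\,\mathrm E\Big\{\sum_{t\le N}a_t\Big\}\ \ge\ \frac{\kappa}{\sqrt{2\tau}}\,\mathrm E\Big\{\sum_{t\le N}a_t^2\Big\}\ \ge\ \frac{\kappa p}{\sqrt{2\tau}}.$$
The second inequality uses (8). The third holds because $\sum_{t\le N}a_t^2\ge1$ with probability $p$.

Comparing with (9) yields $p\le\tau\sqrt{12T}/\kappa$, which is less than $1/4$ by (5). ∎

### 3.3. From Mistakes to Error

Suppose $\mathbf h^\top A_T\mathbf h<2$. By Proposition 2.1,
$$\sum_t\|\mathbf y_t\|^2\le\sigma^{-2}\sum_t(\mathbf h\cdot\mathbf y_t)^2<\sigma^{-2}.$$
So every eigenvalue of $A_T$ is at most $1+\sigma^{-2}$, and $\log_2\det A_T\le D$. Propositions 3.1 and 3.2, together with (5), now show that with probability at least $3/4$,
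$$\sum_tm_t\le(\lambda+2\kappa)T.\tag{11}$$

Given the earlier rounds, $m_t$ is a $0/1$ variable with mean $\tilde e(\mathbf w_t)$. The differences $\tilde e(\mathbf w_t)-m_t$ are therefore uncorrelated, with mean $0$ and variance at most $1/4$. By Chebyshev's inequality, their sum exceeds $\kappa T$ with probability at most $1/(4\kappa^2T)\le1/4$. Combined with (11), this proves Theorem 2.2. ∎

## 4. Employing the Perceptron

It remains to implement Run in exact arithmetic and to select one of its iterates.

### 4.1. The Size of the Numbers

**Proposition 4.1** *Run$(\lambda,\kappa)$ can be implemented with a number of bit operations polynomial in $n$, $b$ and $\kappa^{-1}$, on every sequence of samples.*

**Proof:** Let $K=\lceil4TL/(\kappa\tau)\rceil$. In round $t$, let $s_t$ be the largest nonnegative multiple of $1/K$ at which the increasing function
$$f(s)=s\,|\mathbf w_t\cdot\mathbf z_t|+s^2\,\mathbf z_t^\top A_{t-1}^{-1}\mathbf z_t$$
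is at most $\tau$. This rule ignores the sign of $\mathbf z_t$. We verify (6) by induction on $t$.

Suppose (6) held in the earlier rounds. We have $A_{t-1}\succeq I$, and $\det A_{t-1}\le2^T$ by (2), so all eigenvalues of $A_{t-1}$ lie in $[1,2^T]$. Also $\|\mathbf w_t\|^2\le\mathbf w_t^\top A_{t-1}\mathbf w_t=Q_{t-1}\le T$, by the first claim of Proposition 3.1 for those rounds. Since $1\le\|\mathbf z_t\|^2\le L$,
$$2^{-T}s^2\le f(s)\le TL(s+s^2).$$
Hence the positive solution $s^*$ of $f(s^*)=\tau$ lies in $[\tau/(2TL),\,2^T]$. It follows that $s_t\ge s^*-1/K\ge(1-\kappa/2)s^*$. Therefore $f(s_t)\ge(1-\kappa/2)^2\tau\ge(1-\kappa)\tau$, as required.

Binary search finds $s_t$ with $O(T+\log K)$ evaluations of $f$. The entries of $K\mathbf y_t$, $K^2A_t$ and $(K/\kappa)\mathbf u_t$ are integers of $O(T+b+\log K)$ bits. Thus each round, including the inversion of $A_{t-1}$, takes polynomial time. ∎

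### 4.2. Selecting a Hypothesis

**Select**$(\kappa,\delta)$. For each positive multiple $\lambda\le1/2$ of $\kappa$, execute Run$(\lambda,\kappa)$ independently $\lceil\log_2(2/\delta)\rceil$ times. Collect all the iterates $\mathbf w_t$, say $M$ in total. Estimate $\tilde e$ for each of them by its frequency of mistakes on $\lceil\ln(4M/\delta)/(2\kappa^2)\rceil$ fresh samples. Return an iterate $\mathbf g$ with the smallest estimate, together with that estimate $\hat e$.

By Proposition 4.1, this takes time polynomial in $n$, $b$, $\kappa^{-1}$ and $\log\delta^{-1}$.

**Proposition 4.2** *With probability at least $1-\delta$, all of the following hold:*

1. $\tilde e(\mathbf g)\le\hat e+\kappa$.
2. *If $8\kappa\le\epsilon(1-2\Delta)$, then $\hat e\le\Delta+6\kappa$ and $e(\mathbf g)<\epsilon$.*

**Proof:** By Hoeffding's inequality, all $M$ estimates are accurate to within $\kappa$, except with probability $\delta/2$. This gives the first claim.

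If $8\kappa\le\epsilon(1-2\Delta)$, then $\Delta+2\kappa\le1/2$, so one of the values $\lambda$ tried lies in $[\Delta+\kappa,\Delta+2\kappa]$. By Theorem 2.2, except with probability $\delta/2$, some execution with this $\lambda$ has an iterate of noisy error at most $\Delta+5\kappa$. Then $\hat e\le\Delta+6\kappa$ and $\tilde e(\mathbf g)\le\Delta+7\kappa$. By (4), $e(\mathbf g)\le7\kappa/(1-2\Delta)<\epsilon$. ∎

When $\Delta$ is given, Theorem 1.1 follows by taking $\kappa^{-1}=\lceil8/(\epsilon(1-2\Delta))\rceil$.

### 4.3. An Unknown Noise Level

For $\kappa=1/2,1/4,1/8,\dots$, call Select$(\kappa,\kappa\delta)$. Stop and output $\mathbf g$ as soon as
$$8\kappa\le\epsilon\,\bigl(1-2(\hat e+\kappa)\bigr).\tag{12}$$
With probability at least $1-\delta$, the conclusions of Proposition 4.2 hold in every call. Assume that they do.

**Correctness.** By the first conclusion and (4), $\hat e+\kappa\ge\tilde e(\mathbf g)\ge\Delta$. So (12) implies $8\kappa\le\epsilon(1-2\Delta)$, and the second conclusion gives $e(\mathbf g)<\epsilon$.

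**Polynomial time.** Once $22\kappa\le\epsilon(1-2\Delta)$, we have $\hat e\le\Delta+6\kappa$. The right side of (12) is then at least $\epsilon(1-2\Delta)-14\kappa\ge8\kappa$, and the algorithm stops. Hence every call has $\kappa^{-1}\le44/(\epsilon(1-2\Delta))$.

This completes the proof of Theorem 1.1. ∎

## 5. Non-Uniform Noise

Suppose that $\mathbf x$ is negated with an unknown probability $\Delta(\mathbf x)\le\Delta_{\max}<1/2$. This is known as *Massart noise*. In Section 3 the noise level appears only in (10), where we need $\lambda-\Delta(\mathbf x_t)\ge\kappa$. So Theorem 2.2 holds unchanged with $\Delta_{\max}$ in place of $\Delta$.

If $\Delta_{\max}+2\kappa\le1/2$, the proof of Proposition 4.2 then shows that Select$(\kappa,\delta)$ returns, with probability at least $1-\delta$, a vector with
$$\tilde e(\mathbf g)\le\Delta_{\max}+7\kappa.$$
This guarantee was first obtained in polynomial time by Diakonikolas, Gouleakis, and Tzamos [8], and with a single threshold by Chen *et al.* [6]. It does not imply a small clean error, since (4) no longer applies. It also differs from the extensions in [7, Section 5], which concern noise correlated with the distance to the threshold and which we do not treat.

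## 6. Summary and Relation to Previous Work

Most of the ingredients are known.

- The classifier $A^{-1}\mathbf u$, and its analysis through $\mathbf u^\top A^{-1}\mathbf u$, the log-determinant and inequality (3), come from the second-order perceptron [4]. Sakaue [13] recently used this scheme for contextual recommendation.
- Offsetting noise by also adding in correctly classified examples goes back to Bylander [2]. Taking $\lambda$ above $\Delta$ is the overcompensation used in [1, 7]. The weights $\lambda$ and $1-\lambda$ are the slopes of the LeakyReLU loss of [6, 8].
- Dividing an example by $|\mathbf w\cdot\mathbf z|$ appears in [7, Section 3.8] and in [6]. The Perspectron [5], the closest algorithm to ours, makes one first-order update per example and divides by $|\mathbf w\cdot\mathbf z|$ plus the margin. Diakonikolas and Zarifis [10] independently obtained essentially the same guarantee as [5].
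- Normalizing an update in the current metric is familiar from the Ellipsoid algorithm. A related normalization appears in the variable-metric method of Cai *et al.* [3].

What we add is the rule (6), which imposes the last two normalizations at once, and the argument of Proposition 3.2.

It is worth seeing where the earlier work has gone. Cohen's proof needs a cut that is valid with high probability in every iteration, since one wrong cut may discard the target forever. The cut is an empirical average, and its inner product with the unknown $\mathbf h$ must be accurate on a scale that may be exponentially small. This is why outliers have to be removed, and removed anew for each candidate vector. The learner of [6] for general halfspaces builds on the same design. Here no vector is ever estimated, and an update has to be helpful only in expectation. The single line (8), which says that no example is large in the direction $\mathbf h$, does the work of outlier removal. The determinant in Proposition 3.1 does the work of the Ellipsoid algorithm.

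Dunagan and Vempala [11] also avoid the Ellipsoid algorithm. Their method alternates a perceptron phase, a modified perceptron phase from a random start, and a rescaling of the space. Each of these needs its own analysis, and noise is handled by a further layer that replaces examples with estimated averages. Another route is to learn an accurate hypothesis of some other form, relabel a fresh sample with it, and solve a linear program. This requires a complete learner such as that of [1], or that of [9], which uses Forster decompositions in place of outlier removal. Our proof has one loop with one kind of update, and Propositions 3.1 and 3.2 handle the small margin and the noise together.

## 7. Discussion

**Sample size.** One execution of Run uses $T=O(n^4(b+\log n)^2\kappa^{-4})$ samples. We have not optimized this, and we claim no quantitative improvement. The learner of [6] has a better dependence on the accuracy.

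**Dependence on $b$.** As in [7], both the running time and the number of samples depend on $b$. Diakonikolas, Kane, and Tzamos [9] showed that the number of samples need not. We do not know whether an update rule as simple as ours can achieve this.

## References

[1] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998. Preliminary version in FOCS 1996.

[2] T. Bylander. Learning linear threshold functions in the presence of classification noise. In *Proc. 7th Conference on Computational Learning Theory*, pages 340–347, 1994.

[3] Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM J. Computing*, 34(3):640–668, 2005.

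[5] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851, 2025.

[6] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

[7] E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In *Proc. 38th IEEE Symposium on Foundations of Computer Science*, 1997.

[8] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. arXiv:1906.10075, 2019.

[9] I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582, 2021.

[10] I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In *Advances in Neural Information Processing Systems*, 2024.

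[11] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114:101–114, 2008.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58:13–30, 1963.

[13] S. Sakaue. Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826, 2026.

[14] A. Schrijver. *Theory of Linear and Integer Programming*, Section 3.3. Wiley, 1986.
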